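# Sharp Limits of End-to-End Metric Learning in Distributionally Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ning and Shi tune the metric of a Wasserstein distributionally robust controller on closed-loop rollouts. Their statistical analysis rests on Lipschitz dependence of the controller on the metric. We determine the worst-case sensitivity and sample complexity of this scheme for the 1-Wasserstein distance, piecewise affine costs, polytopic policy constraints, and a strictly feasible, uniquely solvable inner problem. With horizon $T$ and $J$ cost pieces, the controller is pointwise Hölder continuous with exponent $1/(2^{J+T-1}-1)$. For all $J\ge1$ and $T\ge2$, some instance attains this exponent at the isotropic metric, so Lipschitz continuity fails. Learning is nevertheless possible. For normalized rollout costs and constraints and a fixed ambiguity-set center, the minimax number of length-$L$ rollouts for accuracy $\Delta\le10^{-3}$ and failure probability $\beta\le1/8$ is

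$$\Theta\big((n_x^3n_uT^4L\log m+\log(1/\beta))/\Delta^2\big).$$

Here $n_x,n_u$ are the state and input dimensions, $n_x,n_u,T,L\ge8$, and $m$ is a bound on the problem size that is at least the squared number of policy variables. The lower bound holds for every learner, even with a known model and i.i.d. disturbances.

## 1 Introduction

Wasserstein distributionally robust control (DRC) protects against all disturbance laws near an empirical one [2]. The resulting controller depends on the metric that defines nearness, and several works choose this metric from data [3,4]. Wu, Ning and Shi [1] choose it by minimizing the closed-loop cost of the receding-horizon controller over a range of initial states.

Their analysis has two stages. Assuming that the inner problem has a unique solution, they show that the controller is continuous in the metric, and then use this as Lipschitz continuity [1, Theorems 3–5]. Under two further regularity assumptions, they derive an exponential tail bound for empirical stationary points [1, Theorem 8]. The constants in that bound are unspecified. This leaves two questions: how regular is the controller, and how many rollouts does learning require?

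On the first question, pointwise Lipschitz continuity is known for smooth convex programs with a strongly convex objective and a Slater point [5]. The DRC objective is not strongly convex. Degenerate programs obey Hölder estimates [6,9], and the error bounds of Luo and Sturm [7] and Lourenço [8] give the exponent $2^{-r}$ for $r$ second-order cones. These bounds do not use uniqueness at nearby parameters, which is the hypothesis of [1].

On the second question, capacity bounds for semialgebraic classes go back to Goldberg and Jerrum [10] and Karpinski and Macintyre [11]. Bit extraction gives lower bounds for recurrent and deep networks [12,13]. Recent work gives bounds, including tight ones, for hyperparameter tuning with general structured losses [14,15]. A lower bound for such a general class does not transfer to one prescribed convex controller. Nor does it account for disturbances that are i.i.d. along a rollout.

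In this paper we answer both questions for the model of [1] with a polytopic policy set, under strict feasibility and uniqueness. The contributions are as follows.

- We prove that the exact worst-case pointwise Hölder exponent is $1/(2^r-1)$, where $r=J+T-1$. This improves on $2^{-r}$, and the matching example disproves the Lipschitz statements of [1].
- For bounded rollout costs and constraints, we prove a generalization bound that needs no further regularity. It depends only logarithmically on the number of samples at the fixed center of the ambiguity set.
- When $n_x,n_u,T,L\ge8$, we prove a minimax lower bound that matches it up to an absolute constant, including the logarithm.

The proofs adapt facial reduction and repeated squaring [6–8], component counting [11], bit extraction [12,13], and the encoding of piecewise affine maps by linear programs [16].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $|a|_Q=(a^\top Qa)^{1/2}$. The $i$th coordinate of $u$ is $u^{(i)}$, and $e_i$ is a coordinate vector. We write $[s]_+=\max\{s,0\}$ and $\operatorname{clip}(s)=[s]_+-[s-1]_+$.

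## 2 Problem Formulation

### 2.1 System and controller

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$ with i.i.d. disturbances and horizon $T\ge2$. A policy has the form $u_t=v_t+\sum_{s<t}M_{t,s}w_s$. Its coefficients form a vector $z$, restricted to a bounded polytope $\mathcal Z\subset\mathbb R^n$. The stacked disturbance $\mathbf w$ lies in $\mathbb R^d$. Thus

$$n=n_uT+n_un_xT(T-1)/2,\qquad d=n_xT.$$

The cost $h$ is a maximum of $J$ affine functions of $x_0,\dots,x_T,u_0,\dots,u_{T-1}$. The constraint function is

$$g=\max_{1\le t\le T}\big(F_x^\top x_t+F_u^\top u_{t-1}+f\big),$$

where we pair $x_t$ with $u_{t-1}$ because the policy has no $u_T$. Let $a_j(z)$ and $b_t(z)$ be the slopes in $\mathbf w$ of the pieces of $h$ and $g$. They are affine in $z$, and $b_1$ is constant. At most

$$r=J+T-1$$

slopes therefore depend on $z$.

The metric $\Lambda$ ranges over $\mathcal A=\{\Lambda:I\preceq\Lambda\preceq\kappa I\}$, with $\kappa>1$. The ambiguity set is the 1-Wasserstein ball on $\mathbb R^d$ with transport cost $\|\Lambda(\mathbf w-\mathbf w')\|$ and radius $\varepsilon\|\Lambda\|>0$. Its center is the empirical law of fixed samples $\hat{\mathbf w}^1,\dots,\hat{\mathbf w}^{N_0}$. The controller minimizes the worst-case mean of $h$, subject to a nonpositive worst-case $\mathrm{CVaR}_{1-\eta}$ of $g$, where $0<\eta<1$.

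Put $Q=\|\Lambda\|^2\Lambda^{-2}$. This matrix ranges over

$$\mathcal Q=\{Q: I\preceq Q\preceq\kappa^2I,\ Q-I\text{ singular}\}.$$

Eliminating the auxiliary variables in [1, Theorem 2] gives the inner problem at state $x$:

$$\min_{z\in\mathcal Z}\ \phi(x,z)+\varepsilon\max_j|a_j(z)|_Q\quad\text{s.t.}\quad\psi(x,z)+\frac{\varepsilon}{\eta}\max_t|b_t(z)|_Q\le0.\tag{1}$$

Here $\phi$ is the empirical mean of $h$, and $\psi$ is the empirical CVaR of $g$. Let $\mathcal X$ be the set of states at which the controller is used.

**Assumption 1.** For every $(x,\Lambda)\in\mathcal X\times\mathcal A$, some $z\in\mathcal Z$ satisfies the risk constraint in (1) strictly, and (1) has a unique minimizer $z^*(x,\Lambda)$.

By Berge's maximum theorem, $z^*$ is then continuous in $(x,Q)$.

### 2.2 Bilevel learning problem

A scenario is $\xi=(x_0,w_0,\dots,w_{L-1})$. The initial state has a known law on a set $\mathcal X_0$. Independently, the $w_t$ have an unknown common law $\mathbb P$ on a set $\mathcal W$. A rollout applies the first input of $z^*(x_t,\Lambda)$ at each of $L$ steps.

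The rollout cost $F(\Lambda,\xi)$ is a maximum of affine functions of the trajectory. Let $G(\Lambda,\xi)$ be the largest constraint value along the rollout. The outer problem is

$$F^*=\min_{\Lambda\in\mathcal A}\ \mathbb E F(\Lambda,\xi)\quad\text{s.t.}\quad\mathrm{CVaR}_{1-\eta}\,G(\Lambda,\xi)\le0.\tag{2}$$

**Assumption 2.** For all $\Lambda\in\mathcal A$ and $\xi\in\mathcal X_0\times\mathcal W^L$, the rollout stays in $\mathcal X$, with $F\in[0,1]$ and $G\in[-1,1]$. An integer $m\ge n^2$ bounds $J$, $N_0$, the number of pieces of $F$, and the number of inequalities defining $\mathcal Z$.

A learner knows everything except $\mathbb P$. It observes $N$ independent scenarios and may simulate any metric on them. It *succeeds* if its output $\hat\Lambda\in\mathcal A$ has expected cost at most $F^*+\Delta$ and CVaR at most $\Delta/\eta$.

**Definition 1.** Fix $(n_x,n_u,T,L,m)$. Let $N^*(\Delta,\beta)$ be the least $N$ with the following property. Every instance satisfying Assumptions 1 and 2 has a learner that succeeds with probability at least $1-\beta$, for every $\mathbb P$ that makes (2) feasible.

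## 3 The Proposed Constructions

Both constructions use the single center sample $\hat{\mathbf w}^1=0$ and one input bound. They work for every $\varepsilon$ and $\eta$.

### 3.1 A chain of tangent constraints

Let $n_x=2$ and $n_u=J+1$, with any $A$ and $B$. For $y\in[-2,2]^r$, define the planar vectors

$$c_j(y)=\begin{cases}(1-y_r,\ y_1),&j=1,\\(1-y_r-y_{j-1},\ y_j),&2\le j\le J,\\(1-y_{j-1},\ y_j),&J<j\le r.\end{cases}$$

Let $\mathcal Z$ consist of the policies

$$u_0^{(1)}=y_r,\qquad u_1^{(j)}=c_j^\top w_0\ \ (j\le J),\qquad u_t^{(J+1)}=c_{J+t}^\top w_0\ \ (1\le t<T),$$

with all other inputs zero. Take $h=\max_{j\le J}(u_0^{(1)}+u_1^{(j)}/\varepsilon)$ and the constraint $u^{(J+1)}\le\varepsilon/\eta$. Let $\nu$ be the norm defined by the leading $2\times2$ block of $Q$. Then (1) becomes

$$\min_{y\in[-2,2]^r}\ y_r+\max_{j\le J}\nu(c_j)\quad\text{s.t.}\quad\nu(c_j)\le1\quad(J<j\le r).\tag{3}$$

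At $Q=I$, each link forces $y_{j-1}$ to be at least about $y_j^2/2$. All links lie in one plane and touch the same direction, which is what preserves uniqueness under every small change of the metric.

### 3.2 A controller that reads its metric

Let $n_x,n_u,T,L\ge8$, $m\ge n^2$ and $\kappa>1$. Set

$$k=\lfloor n_x(T-1)/2\rfloor,\quad q=\lfloor\log_2(m/n)\rfloor,\quad\ell=q\lfloor n/8\rfloor,\quad H=\ell\lfloor L/4\rfloor.$$

An *address* is a triple $\alpha=(i,j,c)$ of integers with $1\le i,j\le k$ and $c$ even, $2\le c\le H$. The number of addresses is

$$D=k^2\lfloor H/2\rfloor\ge c_0\,d^2nL\log m\tag{4}$$

for an absolute constant $c_0>0$.

Let $\tau(y)=1-|2y-1|$ be the tent map, with iterates $\tau^c$. For a small constant $\iota>0$, define

$$\theta_{ij}(\Lambda)=\operatorname{clip}\Big(\frac{|e_i+e_{k+j}|_Q-\sqrt{1+\kappa^2}}{\iota}\Big),\qquad p_\alpha(\Lambda)=\operatorname{clip}\big(2\tau^c(\theta_{ij})-\tfrac12\big).$$

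The set $\mathcal W$ consists of $0$ and all *queries* $(i,j,c,\sigma,0,\dots,0)$, where $(i,j,c)$ is an address and $\sigma\in\{0,1\}$ is a label.

Take $A=0$, and let $B$ copy inputs 1–3 to state coordinates 5–7. Write the first seven state coordinates as $(i,j,c',\sigma',y,c,\sigma)$. The first four hold the latest disturbance, and the other three act as memory. The intended control law is

$$\begin{aligned}(u^{(1)},u^{(2)},u^{(3)})&=\begin{cases}(\theta_{ij}(\Lambda),c',\sigma'),&i\ge1,\\(\tau^{l}(y),c-l,\sigma),\quad l=\min\{c,\ell\},&i=0,\end{cases}\\ u^{(4)}&=\big[\,|\operatorname{clip}(2y-\tfrac12)-\sigma|-c\,\big]_+.\end{aligned}\tag{5}$$

A query loads one number from the metric. The loop iterates $\tau$ on it, and when the counter reaches zero, $u^{(4)}$ equals $|p_\alpha(\Lambda)-\sigma|$. The rollout cost is $F=L^{-1}\sum_{t<L}u_t^{(4)}$.

**Proposition 1.** *For small enough $\iota$, the following hold.*

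1. *For every $\omega\in\{0,1\}^D$, some $\Lambda\in\mathcal A$ has $p_\alpha(\Lambda)=\omega_\alpha$ for all $\alpha$.*
2. *For every $\mathcal X_0\subseteq\mathcal W$, there is an instance satisfying Assumptions 1 and 2 whose rollouts obey (5) and have $G=-1$.*

*Proof.* See Appendix A. □

## 4 Theoretical Analysis

### 4.1 Continuity properties

We first give the modulus of continuity that Assumption 1 guarantees.

**Theorem 1.** *Suppose Assumption 1 holds. For every $(\bar x,\bar\Lambda)\in\mathcal X\times\mathcal A$ there is a constant $C$ such that, for all $(x,\Lambda)\in\mathcal X\times\mathcal A$,*

$$\|z^*(x,\Lambda)-z^*(\bar x,\bar\Lambda)\|\le C\big(\|x-\bar x\|+\|\Lambda-\bar\Lambda\|\big)^{1/(2^r-1)}.$$

*Proof.* See Appendix B. □

The exponent cannot be increased, even for the input that is actually applied.

**Theorem 2.** *For all $J\ge1$ and $T\ge2$, there is $\kappa>1$ such that the instance of Section 3.1 satisfies Assumption 1 with $\mathcal X=\mathbb R^2$. At $\Lambda=I$ it applies $u_0^{(1)}=0$. At $\Lambda=\operatorname{diag}(I_2,(1+\delta)I_{d-2})$ it applies*

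$$u_0^{(1)}\ge c\,\delta^{1/(2^r-1)}$$

*for some $c>0$ and all small $\delta>0$.*

*Proof.* See Appendix C. □

**Remark 1.** In this instance the risk constraint is active at the optimum and $N_0=1$. This also determines the auxiliary variables of the cone program in [1, Theorem 2], so the uniqueness assumption of [1] holds in full. With the rollout cost $u_0^{(1)}$, the example contradicts Theorems 3 and 5 of [1]. The proofs of Theorems 6–8 there thus need Lipschitz continuity as an extra hypothesis.

### 4.2 Sample complexity

Although the Hölder exponent is exponentially small, polynomially many rollouts suffice. Put

$$V=d^2nL\log m=\Theta(n_x^3n_uT^4L\log m).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, with probability at least $1-\beta$, all $\Lambda\in\mathcal A$ satisfy*

$$|\hat{\mathbb E}F-\mathbb EF|+\eta\,\big|\widehat{\mathrm{CVaR}}_{1-\eta}G-\mathrm{CVaR}_{1-\eta}G\big|\le C\sqrt{\frac{V+\log(1/\beta)}{N}}.$$

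*Hats refer to the empirical law of the $N$ scenarios.*

*Proof.* See Appendix D. □

Suppose the right-hand side is at most $\Delta/2$. Minimize $\hat{\mathbb E}F$ globally, subject to $\widehat{\mathrm{CVaR}}_{1-\eta}G\le\Delta/(2\eta)$. On the event of Theorem 3, an optimizer of (2) is feasible for this problem, so every minimizer succeeds. No learner improves on this by more than a constant factor in the worst case.

**Theorem 4.** *Let $n_x,n_u,T,L\ge8$, $m\ge n^2$, $0<\Delta\le10^{-3}$ and $0<\beta\le1/8$. Then, with absolute constants,*

$$N^*(\Delta,\beta)=\Theta\Big(\frac{n_x^3n_uT^4L\log m+\log(1/\beta)}{\Delta^2}\Big).$$

*The lower bound holds for every $\varepsilon>0$, $\eta\in(0,1)$ and $\kappa>1$, with $A=0$ and a single initial state.*

*Proof.* See Appendix E. □

**Remark 2.** The metric has only $O(d^2)$ parameters. That count is multiplied by the number $n$ of policy variables, which are not learned. It is also multiplied by $L$, although longer rollouts contain more disturbance samples.

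Theorem 4 concerns excess cost, whereas [1, Theorem 8] concerns distance to a stationary set. We make no claim that the global empirical minimizer can be computed efficiently.

## 5 Case Study

### 5.1 A two-step controller

For $J=1$ and $T=2$, the instance of Section 3.1 satisfies Assumption 1 for *every* $\kappa$. The point $y=(1,0)$ is strictly feasible. Since $Q\succeq I$, feasibility confines $c_1$ to the Euclidean unit disc centered at $(1,1)$. The objective is $1+\nu(c_1)-c_1^{(1)}$.

Two distinct minimizers would give vectors $c_1$ on one ray from the origin, because $\nu$ would be affine between them. The homogeneous function $\nu(c_1)-c_1^{(1)}$ would then vanish on that ray, which forces $c_1^{(2)}=0$. The disc contains only one such point, so the minimizer is unique.

By Step 2 of Appendix C, a metric change of size $\delta$ moves the input by at least $c\delta^{1/3}$. Thus an affine cost and one input bound already destroy Lipschitz continuity.

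### 5.2 Training over initial conditions

Take the instance of Section 3.2 with no disturbances. Let $x_0$ be uniform on the $D$ queries with label $0$. By Proposition 1, $F^*=0$.

Given any $N\le D/2$ training states, choose a metric with $p_\alpha=0$ on the observed addresses and $p_\alpha=1$ on the others. Its training cost is zero. From an unobserved state, $u_t^{(4)}=1$ for all $t\ge\lfloor L/4\rfloor+1$, so $F\ge1/2$. This global empirical minimizer therefore has expected cost at least $1/4$, after training on a number of initial states of order $n_x^3n_uT^4L\log m$.

## 6 Conclusion

Under strict feasibility and uniqueness, the controller (1) has worst-case pointwise Hölder exponent exactly $1/(2^{J+T-1}-1)$. In the range of Theorem 4, learning its metric to fixed accuracy and confidence takes $\Theta(n_x^3n_uT^4L\log m)$ rollouts. Both lower bounds use specially designed policy constraints, and the second uses large coefficients. They do not describe typical plants, but they show that stronger guarantees need further assumptions.

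## Appendix A. Proof of Proposition 1

**Part 1.** The map $\tau^2$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Choosing preimages backwards, we find numbers $\theta_{ij}\in[0,1]$ such that $\tau^c(\theta_{ij})$ lies in the first interval when $\omega_{(i,j,c)}=0$ and in the second otherwise.

Put $\varsigma=\sqrt{1+\kappa^2}$ and $E_{ij}=((\varsigma+\iota\theta_{ij})^2-\varsigma^2)/2$, and let

$$Q=\operatorname{diag}\left(\begin{bmatrix}\frac{\varsigma^2}{2}I_k&E\\E^\top&\frac{\varsigma^2}{2}I_k\end{bmatrix},\ I_{d-2k}\right).$$

Since $1<\varsigma^2/2<\kappa^2$, we have $Q\in\mathcal Q$ for small $\iota$, uniformly in $\omega$. Also $|e_i+e_{k+j}|_Q=\varsigma+\iota\theta_{ij}$. Take $\Lambda=\kappa Q^{-1/2}$.

**Part 2, Step 1: a circuit for (5).** A *gate* is a maximum of affine functions of the state and earlier gates. We allow one further gate of the form $|\gamma|_Q$.

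For $1\le a\le k$, set $\gamma^{(a)}=[1-|i-a|]_+$ and $\gamma^{(k+a)}=[1-|j-a|]_+$, with the other coordinates zero. This takes $4k$ gates. On a query, $\gamma=e_i+e_{k+j}$, so the norm gate and a clip give $\theta_{ij}$. Without a query, they give $0$.

Compute $l=c-[c-\ell]_+$. For integer $l\in[0,\ell]$ and $y\in[0,1]$,

$$2^{l-\ell}y=\max_{a=0,\dots,\ell}\big(2^{a-\ell}y+2al-a^2\big)-\max_{a=0,\dots,\ell}\big(2al-a^2\big),$$

and $\tau^\ell(2^{l-\ell}y)=\tau^l(y)$.

The map $\tau^q$ has $2^q$ affine pieces on $[0,1]$. Separating its convex and concave kinks writes it as a difference of two gates with at most $2^q$ pieces each. Composing $\lfloor n/8\rfloor$ copies gives $\tau^\ell$.

The case distinction in (5) is computed coordinatewise as $\text{new}+[\text{old}-Hi]_+$. This is correct because the old values lie in $[0,H]$, and the new values vanish without a query. Three more gates give $u^{(4)}$.

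Our size assumptions give $n\ge1856$ and $4k\le2d\le n/14$. The circuit therefore has at most $4k+n/4+12\le n/2$ gates. The maps $\tau^q$ use at most $m/4$ affine pieces. Since $\ell\le m/16$, the whole circuit uses at most $m/2$.

**Step 2: a convex program that evaluates the circuit.** Let $\Gamma_1,\Gamma_2,\dots$ be the gate functions, and let $x'$ be the first seven state coordinates. Consider

$$\min_{\hat x,s}\ \Omega\|\hat x-x'\|_\infty+\sum_{a\ge1}\Omega^{-a}s_a\quad\text{s.t.}\quad s_a\ge\Gamma_a(\hat x,s_1,\dots,s_{a-1}).\tag{6}$$

Let $s^*$ be the exact evaluation at $x'$. At a feasible point, put $\chi_0=\|\hat x-x'\|_\infty$, and let $\chi_a\ge0$ be the slack of gate $a$. The gates are Lipschitz, uniformly in $Q\in\mathcal Q$. By induction,

$$|s_a-s_a^*-\chi_a|\le C\sum_{b<a}\chi_b,$$

with $C$ independent of $\Omega$. The objective thus exceeds its value at $(x',s^*)$ by at least

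$$\Big(\Omega-\frac{C}{\Omega-1}\Big)\chi_0+\Big(1-\frac{C}{\Omega-1}\Big)\sum_{a\ge1}\Omega^{-a}\chi_a.$$

For $\Omega>C+1$, the unique minimizer is $(x',s^*)$.

Let $\mathcal X=[0,\max\{k,H\}]^{n_x}$. Restrict $(\hat x,s)$ to a box containing all exact evaluations over $\mathcal X\times\mathcal Q$. Make the box large enough to contain also the evaluations in which the norm gate is raised by one and later gates are recomputed.

**Step 3: realization as (1).** Store the variables of (6) in the policy as follows.

- Inputs 1–4 at time $0$ are the circuit outputs, and $u_0^{(5)}=\sum_a\Omega^{-a}s_a$.
- Inputs 1–7 at time $1$ equal $\hat x$, with no feedback.
- Input 8 equals a constant $-R$ before time $T-1$. At time $T-1$ it equals $\gamma^\top\mathbf w-(\varepsilon/\eta)s_\circ$, where $s_\circ$ is the variable of the norm gate. This is causal because $2k\le n_x(T-1)$.
- The variables $s_a$ occupy feedback coefficients of the other inputs at times $2,\dots,T-1$. There are $(n_u-1)n_x(T(T-1)/2-1)\ge n/2$ of these.

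All remaining coefficients are zero. These relations, the box and the piecewise affine gate inequalities define $\mathcal Z$ with at most $m/2+2n\le m$ inequalities.

Take $h=\Omega\max_{a\le7}|u_1^{(a)}-x_0^{(a)}|+u_0^{(5)}$. It has 14 pieces, and their slopes vanish on $\mathcal Z$. Take the constraint $u^{(8)}/R\le0$, where $R$ exceeds $(\varepsilon/\eta)|\gamma|_Q$ on the box for all $Q\in\mathcal Q$.

The risk constraint in (1) is then exactly $|\gamma|_Q\le s_\circ$. So (1) is (6) on the box, and Assumption 1 holds. By (5), rollouts stay in $\mathcal X$ and have $F\in[0,1]$. The applied input has $u^{(8)}=-R$, so $G=-1$. □

## Appendix B. Proof of Theorem 1

We use Hoffman's bound [17]: the distance to a nonempty polyhedron $\{s:Ms\le b\}$ is at most $C_M\|[Ms-b]_+\|$, where $C_M$ does not depend on $b$.

Let $\mathcal K=\{(a,\lambda):\|a\|\le\lambda\}$. The first claim of the next lemma is known [7,8]. We include the argument because we also need the second.

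**Lemma 1.** *Let $P$ be a polyhedron and $k_1,\dots,k_r$ affine maps. Suppose $s=0$ is the only point of $P$ with all $k_i(s)\in\mathcal K$. Put $v(s)=\operatorname{dist}(s,P)+\sum_i\operatorname{dist}(k_i(s),\mathcal K)$. Then $\|s\|^{2^r}\le Cv(s)$ for $\|s\|\le1$. If some $k_i(0)=0$, the exponent $2^r$ can be replaced by $2^r-1$.*

*Proof.* We use induction on $r$. The case $P=\{0\}$, which includes $r=0$, is immediate.

Otherwise, no point of $P$ is mapped into the interior of $\mathcal K^r$, since nearby points of $P$ would also be solutions. By separation there are $y_i\in\mathcal K$, not all zero, with $\sum_iy_i^\top k_i(s)\le0$ on $P$. Fix $i$ with $y_i\ne0$. The face $\mathcal F=\mathcal K\cap y_i^\perp$ contains $k_i(0)$.

The projection $(a,\lambda)$ of $k_i(s)$ onto $\mathcal K$ satisfies $y_i^\top(a,\lambda)\le Cv$. If $y_i$ is interior to $\mathcal K$, then $\mathcal F=\{0\}$ and $\|(a,\lambda)\|\le Cv$. If not, $y_i$ is a positive multiple of $(-e,1)$ with $\|e\|=1$. Then $\mathcal F$ is the ray through $(e,1)$, and $\|a-\lambda e\|^2\le2\lambda(\lambda-e^\top a)$. In both cases,

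$$\operatorname{dist}(k_i(s),\mathcal F)\le C\big(v+\sqrt{v\|k_i(s)\|}\big).$$

Replace cone $i$ by the polyhedral condition $k_i(s)\in\mathcal F$. By Hoffman's bound and $v\le C\|s\|$, the new system has residual $v'\le C\sqrt v$. If $k_i(0)=0$, it has $v'\le C\sqrt{v\|s\|}$.

Induction gives $\|s\|^{2^{r-1}}\le Cv'$. This proves the first claim, and the second when $k_i(0)=0$. If instead another $k_j(0)$ vanishes, induction gives $\|s\|^{2^{r-1}-1}\le C\sqrt v$, which also suffices. □

**Setup.** Add an epigraph variable to $z$ to obtain $\zeta$, and split the maxima in (1) into their pieces. The problem becomes the minimization of a linear function $\mathsf c(\zeta)$ under finitely many constraints

$$g_e(\zeta)=\ell_e(x,\zeta)+|c_e(\zeta)|_Q\le0,$$

with $\ell_e$ and $c_e$ affine. At most $r$ distinct nonconstant maps occur among the $c_e$. Call them $c_i$.

Suppose the theorem fails. Then there is a sequence of parameters, at distance $\delta\to0$ from the base parameter, whose solutions $\bar\zeta+s$ satisfy

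$$\rho:=\|s\|\to0,\qquad\rho^{2^r-1}/\delta\to\infty.\tag{7}$$

Here $\bar\zeta$ is the base solution. In particular, $\delta=o(\rho)$.

After a linear change of the $c_e$, we may take the base matrix to be $I$, so that $\|Q-I\|=O(\delta)$. Discard the constraints inactive at the base. They hold automatically nearby, and $\bar\zeta$ remains the unique base solution by convexity.

Mixing either solution with an $O(\delta)$ fraction of a strictly feasible policy gives a feasible policy for the other parameter. Hence the optimal values differ by $O(\delta)$, that is, $\mathsf c(s)=O(\delta)$.

Consider the base constraints together with $\mathsf c(\zeta)\le\mathsf c(\bar\zeta)$. Replace each $\|c_i(\zeta)\|$ by a variable $\lambda_i\ge\|c_i(\zeta)\|$. This system has exactly one solution, because each retained $c_i$ occurs in an active constraint. The point $\bar\zeta+s$, with $\lambda_i=\|c_i(\bar\zeta+s)\|$, has residual $O(\delta)$.

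If some $c_i(\bar\zeta)=0$, Lemma 1 contradicts (7). So assume that none vanishes. Let $\pi_i(s)$ be the length of the component of $c_i(\bar\zeta+s)$ orthogonal to $c_i(\bar\zeta)$. This is a seminorm in $s$.

**Case 1: $\pi_i(s)^2=O(\delta\rho)$ for some $i$, along a subsequence.** Replace cone $i$ by the ray through its base point. The new system has at most $r-1$ cones, and the residual is $O(\sqrt{\delta\rho})$. Lemma 1 gives $\rho^{2^{r-1}}=O(\sqrt{\delta\rho})$, contradicting (7).

**Case 2: $\pi_i(s)^2/(\delta\rho)\to\infty$ for all $i$.** Here we use uniqueness at the perturbed parameter. For $s'\to0$, a perturbed constraint involving $c_i$ satisfies

$$g_e(\bar\zeta+s')=L_e(s')+(1+o(1))\,q_i(s')+O(\delta\|s'\|),\qquad q_i(s')=\frac{\pi_i(s')^2}{2\|c_i(\bar\zeta)\|}.$$

Here $L_e$ is affine, its linear part is the fixed base gradient, and $L_e(0)=O(\delta)$. When $c_e$ is constant, $g_e(\bar\zeta+s')=L_e(s')$ exactly.

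Feasibility of $s$ gives $L_e(s)\le-(1-o(1))q_i(s)$ for the first kind of constraint, and $L_e(s)\le0$ for the second. So the polyhedron

$$\{s':L_e(s')\le0\text{ for all }e,\ \ \mathsf c(s')\le\mathsf c(s)\}$$

is nonempty. The origin violates its inequalities by $O(\delta)$, so it contains a point $s_1=O(\delta)$.

Put $s_2=(s+s_1)/2$. Since $\delta=o(\pi_i(s))$, we have $q_i(s_2)=(\frac14+o(1))q_i(s)$. Every constraint of the first kind therefore satisfies

$$g_e(\bar\zeta+s_2)\le\big(-\tfrac12+\tfrac14+o(1)\big)q_i(s)<0.$$

Those of the second kind also hold, and $\mathsf c(s_2)\le\mathsf c(s)$. But $s_2\ne s$, because $\delta=o(\rho)$. This contradicts Assumption 1. □

## Appendix C. Proof of Theorem 2

**Step 1: Assumption 1.** The point with all $y_j=1/4$ is strictly feasible when $\kappa\le1.2$. Since $Q\succeq I$, we can write

$$\nu(a,b)^2=(1+p)a^2+2p'ab+(1+p'')b^2,\qquad p,p''\ge0,\quad p'^2\le pp''.$$

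Suppose first that $p=0$. Then $\nu(a,b)\ge|a|$, with equality exactly when $b=0$. The point $y=0$ is feasible with value $1$. Any feasible point with value at most $1$ has $\nu(c_j)\le1-y_r$ for $j\le J$. Together with the constraints, this forces $y_1=0$, then $y_2=0$, and so on. Thus $0$ is the unique minimizer, in particular at $Q=I$.

Now suppose that uniqueness fails along a sequence $Q\to I$. Then $p>0$. By Berge's theorem all minimizers tend to $0$, so the box is inactive. As $(a,b)\to(1,0)$,

$$\nu(a,b)=a+O(p+b^2),\qquad\partial_1\nu>0,\qquad(\partial_1\nu)^2=1+p-O(b^2).\tag{8}$$

The last estimate follows from the identity $(\partial_1\nu)^2=1+p-((1+p)(1+p'')-p'^2)\,b^2/\nu^2$.

Take a minimizer $y$, with multipliers $\mu_j\ge0$ satisfying $\sum_{j\le J}\mu_j=1$. Stationarity reads

$$\mu_j\,\partial_2\nu(c_j)=\mu_{j+1}\,\partial_1\nu(c_{j+1})\quad(j<r),\qquad\sum_{j\le J}\mu_j\,\partial_1\nu(c_j)=1+\mu_r\,\partial_2\nu(c_r).\tag{9}$$

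Thus $\mu_j=0$ implies $\mu_{j+1}=0$. The positive multipliers are therefore $\mu_1,\dots,\mu_k$ for some $k\ge1$.

Suppose $k<r$. Then $\partial_2\nu(c_k)=0$, so $|y_k|=O(|p'|)=o(\sqrt p)$. Put $Y=\max_{j\le k}|y_j|$. For $2\le j\le k$, complementary slackness gives $\nu(c_j)=\nu(c_1)$ if $j\le J$, and $\nu(c_j)=1$ otherwise. In both cases (8) gives $y_{j-1}=O(p+Y^2)$.

Since $Y\to0$, it follows that $Y=o(\sqrt p)$. By (8), $\partial_1\nu(c_j)>1$ for all $j\le k$. This contradicts the last equation of (9), because $\mu_r=0$.

Hence all multipliers are positive. Any other minimizer $y'$ minimizes the same Lagrangian, so each $\nu(c_j)$ is affine between $y$ and $y'$. Therefore $c_j(y')$ is a positive multiple of $c_j(y)$.

For $j>J$ both vectors have norm one, so they coincide. In particular $y'_r=y_r$. For $j\le J$ both norms equal the optimal value minus $y_r$, so these vectors coincide too. Thus $y'=y$, a contradiction. Assumption 1 therefore holds for $\kappa$ close to $1$.

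**Step 2: the displacement.** For the stated metric, $\nu=(1+\delta)\|\cdot\|$. For small $t>0$, define a test point by $y_r=t$ and $y_{j-1}=2(y_j^2+\delta)$. Then $y_1=O(t^{2^{r-1}}+\delta)$.

For $a\ge1/2$ we have $\|(a,b)\|\le a+b^2$. This gives

$$\|c_1\|\le1-t+y_1^2,\qquad\|c_j\|\le1-t\ \ (2\le j\le J),\qquad\|c_j\|\le1-2\delta\ \ (j>J).$$

The test point is therefore feasible, with value at most $1+\delta-\delta t+C(t^{2^r}+\delta^2)$.

The minimizer $y^*$ has value at least $y_r^*+(1+\delta)(1-y_r^*)=1+\delta-\delta y_r^*$. Hence

$$y_r^*\ge t-Ct^{2^r}/\delta-C\delta.$$

Take $t=c'\delta^{1/(2^r-1)}$ with $c'$ small. Since $r\ge2$, we get $y_r^*\ge t/2$ for small $\delta$. □

## Appendix D. Proof of Theorem 3

All implied constants in this appendix are absolute. The main task is to certify optimality in (1) with only $O(n)$ real variables, however large $N_0$ and $J$ are.

**Step 1: the empirical terms.** Write $h_{ij}(x,z)$ and $g_{it}(x,z)$ for the affine pieces of $h$ and $g$ at sample $i$. Then $\phi=\max_\mu\sum\mu_{ij}h_{ij}$ and $\psi=\max_\mu\sum\mu_{it}g_{it}$, over the respective polytopes

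$$\Big\{\mu\ge0:\sum_j\mu_{ij}=\frac1{N_0}\ \ \forall i\Big\},\qquad\Big\{\mu\ge0:\sum_t\mu_{it}\le\frac1{\eta N_0}\ \ \forall i,\ \ \sum_{i,t}\mu_{it}=1\Big\}.$$

So $\phi$ and $\psi$ are the support functions, evaluated at $(x,z,1)$, of linear images $\Pi_h,\Pi_g\subset\mathbb R^{n_x+n+1}$ of these polytopes.

The direction space of a face of either displayed polytope is defined by zero coordinates and by zero sums over the blocks of a partition. It is thus spanned by differences of coordinate vectors. Every face of a linear image is the image of a face. Hence the direction spaces of the faces of $\Pi_h$ are spanned by vectors from one list of length at most $m^4$. The same holds for $\Pi_g$.

Consider a complete flag of faces. Each direction space arises from the previous one by adding a listed vector. A face has at most two facets with a given direction space. There are therefore at most $(2m^4)^{n_x+n+1}$ flags, and barycentric subdivision covers each of $\Pi_h,\Pi_g$ by $m^{O(n)}$ simplices.

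Also, the $O(m^4)$ pairwise comparisons among the $h_{ij}$ and among the $g_{it}$ split $(x,z)$-space into $m^{O(n)}$ cells. On each cell, $\phi$ and $\psi$ are affine.

**Step 2: the norm terms.** Write $a_j(z)=A_j(z,1)$ and $\varrho(y)=\max_j|A_jy|_Q$. We claim that $\gamma^\top y\le\varrho(y)$ for all $y$ if and only if

$$\gamma=\sum_{j\in S}\mu_jA_j^\top QA_jy'\tag{10}$$

for some set $S$ of size at most $n+2$, some probability vector $\mu$, and some $y'$ with $\varrho(y')\le1$.

Sufficiency is the Cauchy–Schwarz inequality. For necessity, we may assume $\gamma\ne0$. It vanishes on the kernel of $\varrho$, so it attains a maximum $c\in(0,1]$ over $\{\varrho\le1\}$ at some $y_0$ with $\varrho(y_0)=1$. Then $\gamma/c$ lies in $\partial\varrho(y_0)$, the convex hull of the active vectors $A_j^\top QA_jy_0$. Apply Carathéodory's theorem and take $y'=cy_0$.

Now add the conditions $\lambda\ge0$, $|a_j(z)|_Q^2\le\lambda^2$ for all $j$, and $\gamma^\top(z,1)=\lambda$. Together with (10), they say exactly that $\lambda=\varrho(z,1)$ and $\gamma\in\partial\varrho(z,1)$. The slopes $b_t$ are treated in the same way.

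**Step 3: optimality.** By strict feasibility, the subgradient KKT conditions characterize $z^*$. Make the following discrete choices:

- a cell and two simplices from Step 1;
- the two index sets from Step 2;
- at most $n$ active inequalities of $\mathcal Z$, to generate the normal vector.

There are $m^{O(n)}$ choices. A subgradient of $\phi$ in $z$ is the $z$-part of a point of $\Pi_h$ whose inner product with $(x,z,1)$ equals $\phi$, and likewise for $\psi$. We write these points in barycentric coordinates.

For each choice, the KKT conditions become $O(m^4)$ polynomial conditions of degree at most four, in $(x,Q,z)$ and $O(n)$ further variables. We have $z=z^*$ exactly when one of these systems is solvable.

**Step 4: level sets.** Fix scenarios $\xi_1,\dots,\xi_K$ and thresholds $t_i$. Regard $f_i=F(\cdot,\xi_i)$ as a function on $\mathcal Q$. It is continuous and semialgebraic. For an index set $S$ with $|S|\le d^2$, put

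$$Z_S=\{Q\in\mathcal Q:f_i(Q)=t_i\text{ for all }i\in S\}.$$

Describe $\mathcal Q$ by $Q=I+RR^\top=\kappa^2I-R'R'^\top$, where $R$ is $d\times(d-1)$ and $R'$ is $d\times d$. Apply Step 3 at each time of each scenario in $S$. This writes $Z_S$ as a union of $m^{O(d^2nL)}$ projections of sets, each defined by $O(d^2Lm^4)$ polynomials in $O(d^2nL)$ variables.

By [18], a set defined by sign conditions on $s$ polynomials of degree at most four in $v\le s$ variables has at most $(Cs/v)^v$ connected components. Pad the variables so that $v=\Theta(d^2nL)$, and the polynomials so that $s\ge v$. Then $s/v\le m^{O(1)}$. Projection does not increase the number of components, so $Z_S$ has at most $e^{O(V)}$ of them.

**Step 5: VC dimension.** Fix $t$, and suppose the sets $\{\xi:F(\Lambda,\xi)>t\}$ shatter $\xi_1,\dots,\xi_K$, with $K\ge d^2$. For thresholds $t_i$ slightly above $t$, the functions $f_i-t_i$ realize all $2^K$ strict sign patterns.

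Choose the $t_i$ so that no $d^2+1$ of the level sets meet. This is possible because the image of $\mathcal Q$ under any $d^2+1$ of the $f_i$ is semialgebraic of dimension at most $d^2$.

For a pattern $\sigma\in\{\pm1\}^K$, let $C_\sigma=\{Q\in\mathcal Q:\sigma_i(f_i-t_i)\ge0\text{ for all }i\}$. Choose a maximal $S$ such that $Z_S\cap C_\sigma$ is nonempty. Then $|S|\le d^2$. By maximality, all inequalities outside $S$ are strict on this intersection. The intersection is therefore open and closed in $Z_S$, and contains a component of $Z_S$.

The set $S$, this component and the signs $\sigma|_S$ determine $\sigma$. Hence

$$2^K\le(2eK/d^2)^{d^2}e^{O(V)},$$

which gives $K=O(V)$. The same argument applies to $G$.

**Step 6: concentration.** For a class of sets of VC dimension $O(V)$, the expected supremum of $|\hat P-P|$ is $O(\sqrt{V/N})$ [19, Section 8.3]. Here $P$ is the scenario law and $\hat P$ its empirical version. Put

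$$U=\int_{-1}^1\Big(\sup_\Lambda|(\hat P-P)(F>t)|+\sup_\Lambda|(\hat P-P)(G>t)|\Big)\,dt.$$

Then $\mathbb EU=O(\sqrt{V/N})$. Changing one scenario changes $U$ by at most $4/N$. McDiarmid's inequality gives $U\le C\sqrt{(V+\log(1/\beta))/N}$ with probability at least $1-\beta$.

The first part of $U$ bounds the deviation of $\mathbb EF$. The second bounds that of $\mathbb E[G-a]_+$ for all $a\in[-1,1]$. The theorem follows from

$$\mathrm{CVaR}_{1-\eta}G=\min_{|a|\le1}\big\{a+\eta^{-1}\mathbb E[G-a]_+\big\}.\qquad\square$$

## Appendix E. Proof of Theorem 4

The upper bound was derived after Theorem 3. For the lower bound, use Proposition 1 with $\mathcal X_0=\{0\}$. Every metric is feasible for (2), since $G=-1$.

**The laws.** Put $b=88\Delta<1/4$. For $\omega\in\{0,1\}^D$, define $\mathbb P_\omega$ as follows. With probability $1-1/L$, the disturbance is zero. Otherwise it is a query with a uniform address $\alpha$, whose label equals $\omega_\alpha$ with probability $1/2+b$.

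**The excess cost.** The memory in $x_t$ is determined by the last query $w_s$ with $s\le t-2$, and is zero if there is none. Let that query have address $\alpha=(i,j,c)$ and label $\sigma$. By (5), $u_t^{(4)}=|p_\alpha(\Lambda)-\sigma|$ when $\ell(t-s-2)\ge c$, and $u_t^{(4)}=0$ otherwise. Therefore

$$\mathbb EF=\frac1D\sum_\alpha W_\alpha\Big(\frac12-b+2b\,|p_\alpha(\Lambda)-\omega_\alpha|\Big),\qquad W_\alpha=\frac1{L^2}\sum_{\substack{0\le s<t<L\\\ell(t-s-2)\ge c}}\Big(1-\frac1L\Big)^{t-s-2}.$$

Every pair with $t-s\ge\lfloor L/4\rfloor+2$ contributes to $W_\alpha$. For $L\ge8$ there are at least $L^2/8$ such pairs, and each summand is at least $1/e$. So $W_\alpha\ge1/22$. By Proposition 1, some metric has $p_\alpha=\omega_\alpha$ for all $\alpha$. Hence

$$\mathbb EF-F^*\ge8\Delta\,\mathsf e_\omega(\Lambda),\qquad\mathsf e_\omega(\Lambda):=\frac1D\sum_\alpha|p_\alpha(\Lambda)-\omega_\alpha|.$$

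Success thus requires $\mathsf e_\omega(\hat\Lambda)\le1/8$.

**The dimension term.** We use Assouad's argument [20, Chapter 2]. The Kullback–Leibler divergence between the two label laws is at most $16b^2$. The learner sees $NL$ independent disturbances, each of which has a given address with probability $1/(LD)$. If $\omega$ and $\omega'$ differ at one address, the divergence between their data laws is therefore at most $16Nb^2/D$.

Suppose $N\le D/(32b^2)$. By Pinsker's inequality, these data laws are within $1/2$ in total variation. Averaging over uniform $\omega$ gives $\mathbb E|p_\alpha(\hat\Lambda)-\omega_\alpha|\ge1/4$ for each $\alpha$.

Some $\omega$ therefore has $\mathbb E\,\mathsf e_\omega(\hat\Lambda)\ge1/4$. Since $\mathsf e_\omega\le1$, the learner fails with probability at least $1/7>\beta$. Hence $N^*>D/(32b^2)$.

**The confidence term.** Take $\omega$ all zeros and $\omega'$ all ones. Their success events are disjoint, because $\mathsf e_\omega+\mathsf e_{\omega'}=1$. The divergence between their data laws is at most $16Nb^2$. The Bretagnolle–Huber inequality [20, Chapter 2] gives $2\beta\ge\frac12e^{-16Nb^2}$. For $\beta\le1/8$, this implies $N^*\ge\log(1/\beta)/(48b^2)$.

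Combining the two bounds with (4) and $b=88\Delta$ proves the theorem. □
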